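# When More Data Does Help: The Threshold for Adaptation in Convex Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multitask learner receives $n$ examples from each of $N$ sources that share an optimal predictor, and is not told which sources are informative about its target. For classification, Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) showed that such a learner cannot match an oracle when there are exponentially many tasks. The latter asked whether a threshold $N^*=\mathrm{poly}(n)$ separates possible from impossible adaptation, what the optimal adaptive rates are, and what happens beyond classification.

We answer these questions, up to logarithmic factors, for convex Lipschitz losses in $d$ dimensions whose risks share a stationary point. For a Bernstein exponent $\beta<1$, the threshold is $N^*=dn^{1-\beta}$. Below it, one algorithm attains the oracle rates for every such loss and all transfer exponents. Above it, every learner loses a power of $N/N^*$, already in Huber regression. The same algorithm attains the optimal adaptive rate for up to exponentially many tasks. For $\beta=0$, this rate has infinitely many phases, of which pooling is the first, and the worst-case price of adaptation is $(N/(dn))^{1/8}$.

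## 1. Introduction

Data collected from many sources are rarely of equal value. Even when all sources agree on the best predictor, some separate it clearly from its competitors, while others contribute mostly noise. An oracle that knows which is which can discard the latter. A learner is *adaptive* if it has to make this choice from the data alone.

In classification, the known results on adaptation are mostly negative. Hanneke and Kpotufe (2022) determined the oracle rates and showed that, for Bernstein exponents $\beta<1$, adaptive learners cannot attain them with a bounded number of examples per task. Hanneke and Xu (2026) gave an impossibility result for arbitrary $n$, using at least exponentially many tasks. They also noted that pooling is nearly optimal with polylogarithmically many tasks. They asked whether a polynomial threshold lies between these two regimes, asked for the optimal adaptive rates and an algorithm attaining them uniformly, and proposed studying adaptivity in regression.

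We show that the threshold they envisaged exists in convex learning, and we determine the optimal rates on both sides of it. The reason for the threshold is that the excess risk of a convex loss is also the mean of a *nonnegative* quantity, a Bregman divergence. A source can therefore reveal that it is informative long before it can reveal which predictor is best. This gives the learner a usable ranking of the sources down to excess risk $1/n$, which suffices exactly when $N\le dn^{1-\beta}$. With more tasks, the ranking is only partly visible, and we quantify what it is still worth.

### 1.1 Related Works

Transfer exponents were introduced by Hanneke and Kpotufe (2019). Our model is the convex counterpart of that of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026), which are the closest works. From them we take the device of drawing the tasks independently in lower bounds. From the latter we also take the strategy of bounding a KL divergence between mixtures. Hanneke and Kpotufe (2024) study adaptation under general losses with one source. Duan and Wang (2023) and Chakraborty and Maity (2026) consider sources with different optimal parameters, and the latter find a phase transition in the cost of adapting to unknown biases. Our sources have no bias.

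Estimating a common parameter from sources of unknown precision goes back to Neyman and Scott (1948). For recent work with one observation per source, see Han et al. (2026) and Compton and Schramm (2026). Restrictions on the number of datasets also arise when local M-estimators are averaged (Zhang et al., 2013; Gu and Chen, 2022). There they control the bias of a particular estimator in a regular model. Here a source may have no curvature at all, $n$ may be smaller than $d$, and the threshold applies to all learners.

Our algorithm combines estimation by pairwise comparisons (Birgé, 2006; Audibert and Catoni, 2011) with tests based on betting (Waudby-Smith and Ramdas, 2024). The new ingredient is its selection of sources.

### 1.2 Organization

Section 2 describes the model, and Section 3 explains what convexity changes. Section 4 gives the algorithm and shows that it adapts below the threshold. Section 5 determines the optimal adaptive rates. Section 6 lists open questions. The proofs are in the appendix.

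## 2. Preliminaries

Let $\mathcal W\subset\mathbb R^d$ be a convex set of diameter at most $1$ in some norm. For each example $z$, the loss $\ell(\cdot,z)$ is convex on $\mathcal W$, with a measurable subgradient $g(w,z)$ of dual norm at most $1$. Write
$$\Delta_{w,u}(z)=\ell(w,z)-\ell(u,z)\in[-1,1],\qquad \mathcal E_P(w)=\sup_{u\in\mathcal W}\mathbb E_P\Delta_{w,u}.$$

The learner receives independent datasets $Z_t\sim P_t^n$, $t\in[N]$, where $N\ge2$ and $n\ge3$. It is evaluated on a target $\mathcal D$. As in the constructions of Hanneke and Xu (2026), there is no separate target sample. Fix $H\ge1$, $C_\rho,C_\beta\ge2$, $\beta\in[0,1]$ and $\rho\in[1,\infty]^N$, and use the convention $0^0=1$. We assume that there is $w^*\in\mathcal W$ such that the following hold for all $w\in\mathcal W$, $t\in[N]$ and $P\in\{P_1,\dots,P_N,\mathcal D\}$.

1. **Shared stationary point:** $\|\mathbb E_P\,g(w,z)\|_*\le H\|w-w^*\|$.
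2. **Transfer exponents:** $\mathcal E_{\mathcal D}(w)\le C_\rho\,\mathcal E_{P_t}(w)^{1/\rho_t}$.
3. **Bernstein class condition:** $\mathbb E_P\Delta_{w,w^*}^2\le C_\beta\,\mathcal E_P(w)^\beta$.

Assumption (1) holds whenever the risks have $H$-Lipschitz gradients and a common minimizer in the interior of $\mathcal W$. This covers smooth losses, and also quantile regression with bounded conditional densities. The constant $H$ enters our bounds only through logarithms. Assumption (3) always holds with $\beta=0$.

Let $\mathcal M(\rho)$ be the class of problems satisfying (1)–(3). Let $\overline{\mathcal M}(\rho)$ be the union of these classes over all reorderings of $\rho$. The oracle and adaptive minimax risks, over possibly randomized learners, are
$$\mathcal R_{\rm or}(\rho)=\inf_{\hat w}\sup_{\mathcal M(\rho)}\mathbb E\,\mathcal E_{\mathcal D}(\hat w),\qquad \mathcal R_{\rm ad}(\rho)=\inf_{\hat w}\sup_{\overline{\mathcal M}(\rho)}\mathbb E\,\mathcal E_{\mathcal D}(\hat w).$$
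A lower bound on $\mathcal R_{\rm ad}$ thus applies even to learners that know $\beta$ and the multiset of exponents. Our algorithm knows neither.

Our upper bounds hold for every loss as above. Our lower bounds hold for the following standard one.

**Definition 2.1 (Huber regression).** Let $\mathcal W=[-\frac12,\frac12]^d$ with the supremum norm, and let $H=1$. Examples are pairs $(X,Y)$ with $\|X\|_1\le1$ and $|Y|\le2$. The loss is $\mathrm{hub}(\langle w,X\rangle-Y)$, where $\mathrm{hub}(s)=s^2/2$ for $|s|\le1$ and $\mathrm{hub}(s)=|s|-\frac12$ otherwise.

**Notations.** We write $a\lesssim b$ if $a\le C\log^C(HNn)\,b$, with $C$ depending only on $C_\beta$ and $C_\rho$. We write $a\asymp b$ if also $b\lesssim a$. The ordered exponents are $\rho_{(1)}\le\dots\le\rho_{(N)}$. For other sequences, $a_{[k]}$ is the $k$-th *largest* term. For $h:[N]\to(0,1]$, let $h[\rho]=\min_k h(k)^{1/\rho_{(k)}}$. Finally, set
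$$\psi_{\rm or}(k)=\min\Big\{1,\Big(\frac d{kn}\Big)^{\frac1{2-\beta}}\Big\},\qquad N^*=dn^{1-\beta},\qquad R=\max\Big\{1,\frac N{N^*}\Big\},\qquad J=\lceil\log_2N\rceil .$$
The oracle rate is $\psi_{\rm or}[\rho]$ (Proposition 5.6), just as in classification.

## 3. Main Results

Our starting point is an elementary identity for the Bregman divergence $B_{w,u}(z)=\Delta_{w,u}(z)-\langle g(u,z),w-u\rangle$.

**Lemma 3.1.** *We have $0\le B_{w,u}\le2$. Under assumption (1), $\mathcal E_P(w)=\mathbb E_P\Delta_{w,w^*}=\mathbb E_PB_{w,w^*}$.*

### 3.1 Background

Suppose that $k$ sources have exponent $1$ and the others have exponent $\infty$. Denote this sequence by $\rho^k$, and take $\beta=0$ and $d=1$. The oracle rate is $(kn)^{-1/2}$. The pooling bound of Hanneke and Kpotufe (2022) is of order $\sqrt{N/n}/k$, and the bound for the intersection algorithm of Hanneke and Xu (2026) is of order $n^{-1/2}$. At $k\approx\sqrt N$, both lose a factor $N^{1/4}$.

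Without stationarity, this loss is unavoidable however large $n$ is. The following example is the agnostic construction of Hanneke and Xu (2026) with more informative sources, analyzed by the usual second-moment calculation for sparse mixtures (Ingster, 1997). Its loss is the error probability of a classifier that predicts $+1$ with probability $\frac12+w$.

**Proposition 3.2.** *Let $\mathcal W=[-\frac12,\frac12]$, $z\in\{\pm1\}$, $\ell(w,z)=\frac12-wz$ and $\beta=0$. Replace (1) by the assumption that $w^*$ minimizes every risk. For all $n$, all $N\ge10^4$ and $k=\lfloor\sqrt N/8\rfloor$,*
$$\mathcal R_{\rm ad}(\rho^k)\ge\frac1{16\sqrt n},\qquad \mathcal R_{\rm or}(\rho^k)\le\frac{C_\rho}{\sqrt{kn}}.$$

### 3.2 What Convexity Adds

Lemma 3.1 provides two unbiased estimates of an excess risk $\epsilon$. The average of $\Delta_{w,w^*}$ over one dataset can have standard deviation $\sqrt{\epsilon^\beta/n}$, so it is informative only when $\epsilon\ge n^{-1/(2-\beta)}$. The average of $B_{w,w^*}$ has bounded nonnegative terms, so it is accurate to a constant factor once $\epsilon$ exceeds a multiple of $\log(N)/n$. The finest accuracy the oracle ever needs is $\psi_{\rm or}(N)$, and
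$$\psi_{\rm or}(k)\ge1/n\iff k\le N^*.$$

Two obstacles remain. The point $w^*$ is unknown, and one dataset may be too small to be assessed uniformly over $w$. We therefore select the sources separately for each pair of candidates, and pay for uniformity once, using all the sources together. We obtain three results.

- For $N\le N^*$, the oracle rates are attained adaptively (Corollary 4.2).
- For $N$ up to exponential in $n$, the optimal adaptive rate is described by a single information functional, and one algorithm attains it for all $\rho$ and $\beta$ (Theorems 5.2 and 5.3).
- For $N>N^*$, adaptation costs a factor of at least $(N/N^*)^{(1-\beta)/(2(2-\beta)^2)}$, and this exponent is exact over a wide range of $N$ (Theorem 5.7).

## 4. Adaptation Below the Threshold

The algorithm challenges each candidate $w$ by betting that another candidate $u$ has smaller loss. The sources on which it bets are chosen from separate data. It returns the candidate against which the least can be won.

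> **Algorithm 1: Betting on Curved Sources**
>
> 1. Let $\gamma=1/(4Nn)$. Let $\mathcal V\subset\mathcal W$ be a $(\gamma/H)$-net with $|\mathcal V|\le(3H/\gamma)^d$.
> 2. Let $m=\lfloor n/3\rfloor$ and $r=\lfloor m/J\rfloor$. From each dataset take a *betting part* of size $m$, a *counting part* of size $m$, and $J$ *probes* of size $r$, all disjoint. Attach an independent $\xi\sim\mathrm{Unif}[0,1]$ to each example.
> 3. For $w,u\in\mathcal V$, let $b_{w,u}=(B_{w,u}+2\gamma)/3$. An example is *curved* for $(w,u)$ if $\xi\le b_{w,u}(z)$. It is *active* if $\xi\le\max\{b_{w,u}(z),\Delta_{w,u}(z)^2\}$.
> 4. For each pair $(w,u)$, each of the following *rules* selects a set $S$ of sources.
>    - Rule $\mathsf A(a)$, for $0\le a\le m$: the counting part has at least $a$ curved examples.
>    - Rule $\mathsf B(I,j,l)$, for an interval $I\subset\{0,\dots,m\}$ and $j+l\le J$: the number of active examples in the counting part lies in $I$, each of the first $j$ probes has a curved example, and each of the next $l$ probes has an active example.
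> 5. A *stake* is a power of two $\lambda\in[1/(2Nn),1/8]$. For each pair, rule and stake, compute
> $$W=\prod_{t\in S}\ \prod_{z\in\text{betting part of }Z_t}\big(1+\lambda\Delta_{w,u}(z)\big).$$
> 6. Output a point $\hat w\in\mathcal V$ that minimizes, over $w$, the maximum of $W$ over $u$, rules and stakes.

The first guarantee does not refer to the target. It says that few sources can have large excess risk.

**Theorem 4.1.** *Assume (1) and (3), and let $\mathcal E_t=\mathcal E_{P_t}(\hat w)$. With probability at least $1-\delta$, for all $k\in[N]$,*
$$\mathcal E_{[k]}\le C\Big(\frac{d\log(HNn)+\log(1/\delta)}{kn}\Big)^{\frac1{2-\beta}}+C\,\frac{\log(eN)}n,$$
*where $C$ depends only on $C_\beta$.*

**Corollary 4.2 (Adaptivity is possible).** *For every $\rho$ and every problem in $\overline{\mathcal M}(\rho)$,*
$$\mathbb E\,\mathcal E_{\mathcal D}(\hat w)\lesssim R^{1/(2-\beta)}\,\psi_{\rm or}[\rho].$$
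*In particular, Algorithm 1 attains the oracle rate whenever $N\le N^*$.*

For instance, let $\beta=0$, $d=1$, $N=n$ and $\rho=\rho^k$ with $k=\sqrt n$. Algorithm 1 attains the rate $n^{-3/4}$, whereas both bounds recalled in Section 3.1 give $n^{-1/2}$.

## 5. Optimal Adaptivity

Above the threshold, the relevant excess risks fall below $1/n$. Most informative sources then contain no curved example, and some poor sources contain several.

### 5.1 Formalization

Describe a source by a *type* $(p,q)$, where $p$ stands for the excess risk of a wrong candidate and $q$ for the amount of noise. The Bernstein condition corresponds to the convex set
$$\Omega=\{(p,q)\in[0,1]^2:q\le p^\beta\}.$$
A population of sources is a measure $\nu$ on types, with total mass $|\nu|$. All such measures are finitely supported. Let $\mathrm{bin}_j(p)=\binom njp^j(1-p)^{n-j}$, and let $0/0=0$.

**Definition 5.1 (Visible information).** For a measure $\nu$ on $[0,1]^2$, let
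$$\mathcal I(\nu)=n\sum_{j,l=0}^n\frac{\big(\int p\,\mathrm{bin}_j(p)\,\mathrm{bin}_l(q)\,d\nu\big)^2}{\int(p+q)\,\mathrm{bin}_j(p)\,\mathrm{bin}_l(q)\,d\nu}.$$
For $k\in[N]$, let
$$\psi(k)=\sup\big\{a:\ \text{some }\nu\text{ on }\Omega\text{ has }|\nu|\le N,\ \nu(p\ge a)\ge k,\ \mathcal I(\nu)\le d\big\}.$$

The functional $\mathcal I$ groups the sources by two binomial counts and adds up the squared signal-to-noise ratios of the groups. Thus $\psi(k)$ is the largest signal that $k$ sources can carry while staying hidden among $N$. For each $a$, the constraints on $\nu$ are convex.

### 5.2 Matching Lower and Upper Bounds

**Theorem 5.2 (Lower bound).** *In Huber regression, $\mathcal R_{\rm ad}(\rho)\gtrsim\psi[\rho]$ for all $N,n,d,\beta$ and $\rho$.*

**Theorem 5.3 (Upper bound).** *Suppose $n\ge3\lceil\log_2N\rceil$. For every loss as in Section 2, every $\beta$ and $\rho$, and every problem in $\overline{\mathcal M}(\rho)$, Algorithm 1 satisfies $\mathbb E\,\mathcal E_{\mathcal D}(\hat w)\lesssim\psi[\rho]$.*

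Hence $\psi[\rho]$ is the optimal adaptive rate for Huber regression, and for convex learning in the worst case over losses.

We outline the proofs. For the upper bound, the output $\hat w$ assigns a type to each source. Since no rule $\mathsf B(I,j,l)$ wins much against $\hat w$, consecutive moments of these types satisfy a system of quadratic inequalities. These inequalities turn the types into a feasible measure in Definition 5.1.

For the lower bound, we realize any feasible measure as a regression problem.

> **Construction.** For $\sigma\in\{\pm1\}^d$ and $(p,q)\in\Omega$, draw an example from $P^\sigma_{p,q}$ as follows. Choose $i\in[d]$ uniformly and output
>
> - $(e_i,0)$ with probability $p/2$;
> - $(e_i,2\sigma_i)$ with probability $p/8$;
> - $(e_i,\pm2)$, with a fair sign, with probability $q/4$;
> - $(0,0)$ otherwise.

All these distributions have the stationary point $\sigma/4$. The first kind of example reveals the quality of a source, but only the second kind depends on $\sigma$. The key step bounds a divergence between mixtures by the same functional that governs the algorithm.

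**Lemma 5.4.** *Let $\pi$ be a probability measure on $\Omega$, and let $\mathbb P^\sigma_\pi=\int(P^\sigma_{p,q})^n\,d\pi$. There is a law $\mathbb P^0_\pi$ such that $\mathrm{KL}(\mathbb P^\sigma_\pi\,\|\,\mathbb P^0_\pi)\le\mathcal I(\pi)/8$ for all $\sigma$.*

### 5.3 Explicit Rates and the Threshold

Let $\varphi$ be the piecewise linear function on $[1,\infty)$ with $\varphi(j)=2^{1-j}$ at the integers. For $N^*\le k\le N$, let
$$\Psi(k)=\frac1n\,\inf_{s\ge1}\Big(\frac{N^*}k\,R^{(\varphi(s)-\beta)_+/(2-\beta)}\Big)^{1/s}.$$
Consider the conditions
$$n\ge3\lceil\log_2N\rceil\qquad\text{and}\qquad(N/d)^\beta\le n^{2(1-\beta)}.\tag{5.1}$$
The second is automatic when $\beta=0$, and always allows $N$ up to $dn^{2(1-\beta)}$.

**Theorem 5.5 (Explicit rates).** *For $k\le N^*$, we have $\psi(k)\asymp\psi_{\rm or}(k)$. For $k\ge N^*$, we have $\psi(k)\gtrsim\Psi(k)$, and $\psi(k)\asymp\Psi(k)$ under (5.1).*

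When $\beta=0$, the infimum can be restricted to integers. Write $k=N^*R^\alpha$, so that $n\psi_{\rm or}(k)=R^{-\alpha/2}$. The integer $j$ is optimal when $(j+2)2^{-j-1}\le\alpha\le(j+1)2^{-j}$, which gives infinitely many phases.

| Range of $\alpha$ | $j$ | $n\Psi(k)$ |
|---|---|---|
| $[3/4,\,1]$ | 1 | $R^{1/2-\alpha}$ |
| $[1/2,\,3/4]$ | 2 | $R^{1/8-\alpha/2}$ |
| $[5/16,\,1/2]$ | 3 | $R^{1/24-\alpha/3}$ |

The first phase is the pooling rate $\sqrt{dN/n}/k$. Phase $j$ corresponds to keeping only the sources that show curvature in $j-1$ separate probes. We now compare with the oracle.

**Proposition 5.6.** *For every loss as in Section 2, $\mathcal R_{\rm or}(\rho)\lesssim\psi_{\rm or}[\rho]$. In Huber regression, $\mathcal R_{\rm or}(\rho)\asymp\psi_{\rm or}[\rho]$.*

**Theorem 5.7 (The threshold for adaptation).** *In Huber regression, let $\mathrm{Price}=\sup_\rho\mathcal R_{\rm ad}(\rho)/\mathcal R_{\rm or}(\rho)$ and $c_\beta=\frac{1-\beta}{2(2-\beta)^2}$. For all $N,n,d$ and $\beta$,*
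$$R^{c_\beta}\lesssim\mathrm{Price}\lesssim R^{1/(2-\beta)}.$$
*Under (5.1), $\mathrm{Price}\asymp R^{c_\beta}$. In particular, for fixed $\beta<1$, the price is polylogarithmic if and only if $N\le dn^{1-\beta}\,\mathrm{polylog}(Nn)$.*

Equivalently, about $(N/d)^{1/(1-\beta)}$ examples per task are necessary and sufficient for adaptation.

## 6. Discussion and Future Research

In convex learning with a shared stationary point, polynomially many examples per task replace knowledge of the sources. Proposition 3.2 shows that this does not carry over to the zero-one loss, whose optimal adaptive rates we do not address. Three questions remain for convex losses.

**Computation.** Algorithm 1 evaluates $(HNn)^{O(d)}$ bets, which is polynomial only for fixed $d$. The selected sources depend on the pair of candidates, so its objective need not be convex. Can the oracle rates be attained below the threshold in time polynomial in $d$?

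**Very many tasks.** When the second condition in (5.1) fails, Theorems 5.2 and 5.3 still identify the rate, but we have no closed form for $\psi$. When $n<3\lceil\log_2N\rceil$, the bounds that locate the threshold remain valid, but we do not determine the exact rate.

**Unequal sample sizes.** When sample sizes differ, they carry information about the identity of a source. It would be interesting to know how this changes the threshold.

## A. Missing proofs from Section 3

**Proof of Lemma 3.1.** Convexity gives $B_{w,u}\ge0$, and each of its two terms is at most $1$ in absolute value. Assumption (1) gives $\mathbb E_Pg(w^*,z)=0$. Hence $\mathbb E_P\Delta_{w,w^*}=\mathbb E_PB_{w,w^*}\ge0$ for all $w$. So $w^*$ minimizes the risk, and this quantity is the excess risk. ∎

**Proof of Proposition 3.2.** For the oracle bound, assume by symmetry that $a=\mathbb E_{\mathcal D}z>0$. Each source with exponent $1$ then has mean at least $a/C_\rho$. By Hoeffding's inequality, the majority vote over these sources has expected excess risk at most $a\exp(-kna^2/(2C_\rho^2))\le C_\rho/\sqrt{kn}$.

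For the lower bound, draw $\sigma\in\{\pm1\}$ uniformly, and let the target have mean $\sigma/\sqrt n$. Independently, each source equals the target with probability $\alpha=1/(4\sqrt N)$ and is a fair coin otherwise. The $\chi^2$ divergence of one dataset from $n$ fair coins is $\alpha^2((1+1/n)^n-1)\le1/(8N)$. The total KL divergence is therefore at most $1/8$.

By Lemma D.2, the sign of $\hat w$ is wrong with probability at least $1/4$, and a wrong sign costs at least $1/(2\sqrt n)$. By Lemma D.1, fewer than $k$ sources equal the target with probability at most $e^{-\sqrt N/32}\le1/8$. Discarding that event leaves a risk of at least $1/(16\sqrt n)$. ∎

## B. Missing proofs from Section 4

Fix $u^*\in\mathcal V$ with $\|u^*-w^*\|\le\gamma/H$. For a fixed $w\in\mathcal V$, let $p_t$ and $q_t$ be the probabilities that an example from $P_t$ is curved and active, respectively, for $(w,u^*)$. Given a rule, let $\omega_t$ be the probability that it selects source $t$ for this pair. These are deterministic functions of $w$. Put $\kappa=8C_\beta$.

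**Lemma B.1.** *With $\Delta=\Delta_{w,u^*}$,*
$$\mathcal E_{P_t}(w)\le3p_t,\qquad\mathbb E_{P_t}\Delta\ge p_t-3\gamma,\qquad\mathbb E_{P_t}\Delta^2\le q_t,\qquad0<p_t\le q_t\le\kappa p_t^\beta.$$

*Proof.* By (1), $\|\mathbb E_{P_t}g(u^*,z)\|_*\le\gamma$. Hence $\mathcal E_{P_t}(u^*)\le\gamma$ by convexity. Since $b_{w,u^*}\in[2\gamma/3,1]$, we have $p_t=\mathbb E_{P_t}b_{w,u^*}$, and so
$$\mathbb E_{P_t}\Delta+\gamma\le3p_t\le\mathbb E_{P_t}\Delta+3\gamma.$$
This gives the first two claims. The third claim and $p_t\le q_t$ hold by definition. By (3) and $2\gamma\le3p_t$,
$$q_t\le p_t+\mathbb E_{P_t}\Delta^2\le p_t+2C_\beta(3p_t)^\beta+2\gamma^2\le(6C_\beta+4)p_t^\beta\le\kappa p_t^\beta.\qquad∎$$

Let $\Gamma$ be the number of choices of a pair, a rule and a stake. Let $\Lambda=2\log(2e\Gamma/\delta)$, which is $O(d\log(HNn)+\log(1/\delta))$.

**Lemma B.2.** *With probability at least $1-\delta$, the point $w=\hat w$ satisfies, for every rule and stake,*
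$$\prod_{t=1}^N\Phi_t\ge e^{-\Lambda},\qquad\text{where }\ \Phi_t=1-\omega_t+\omega_te^{-\chi_t},\quad\chi_t=\lambda m(p_t-2\lambda q_t).\tag{B.1}$$

*Proof.* For a fixed pair and rule, the selections are independent across sources and independent of the betting parts.

For a pair $(u^*,u)$, we have $\mathbb E_{P_t}\Delta_{u^*,u}\le\gamma$, so $\mathbb EW\le(1+\gamma)^{Nm}\le e$.

For a pair $(w,u^*)$, use $(1+s)^{-1}\le1-s+2s^2$ for $|s|\le1/2$. Lemma B.1 gives
$$\mathbb E_{P_t}(1+\lambda\Delta)^{-1}\le\exp(-\lambda p_t+2\lambda^2q_t+3\gamma).$$
Thus $\mathbb E[1/W]\le e^{3\gamma Nm}\prod_t\Phi_t\le e\prod_t\Phi_t$.

By Markov's inequality and a union bound, with probability at least $1-\delta$, all bets of the first kind have $W\le2e\Gamma/\delta$, and all bets of the second kind have $1/W\le(2e\Gamma/\delta)\prod_t\Phi_t$. By the choice of $\hat w$, every bet against $\hat w$ also has $W\le2e\Gamma/\delta$. Multiplying the two bounds gives (B.1). ∎

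**Proof of Theorem 4.1.** Fix $w$ satisfying (B.1), and let $\epsilon=p_{[k]}$. By Lemma B.1, it suffices to show that
$$m\epsilon<8\log(eN)\qquad\text{or}\qquad km\epsilon^{2-\beta}\le512\kappa(\Lambda+1).\tag{B.2}$$
Assume that the first alternative fails. Let $\lambda_0=\epsilon^{1-\beta}/(64\kappa)$. If $\lambda_0<1/(Nn)$, the second alternative is immediate. Otherwise, take a stake $\lambda\in(\lambda_0/2,\lambda_0]$. Then
$$2\lambda q_t\le\epsilon^{1-\beta}p_t^\beta/32\le\max\{\epsilon,p_t\}/32.\tag{B.3}$$
Use the rule $\mathsf A(\lceil m\epsilon/2\rceil)$, and put $s=\lambda m\epsilon/4$. We bound $\Phi_t$ in three cases, using Lemma D.1.

- If $p_t<\epsilon/16$, then $\omega_t\le e^{-m\epsilon/2}$ and $-\chi_t\le m\epsilon/32$. Hence $\Phi_t\le1+e^{-m\epsilon/4}\le1+1/N$.
- If $\epsilon/16\le p_t<\epsilon$, then $\chi_t\ge0$ and $\Phi_t\le1$.
- If $p_t\ge\epsilon$, then $\chi_t\ge2s$. Also $1-\omega_t\le e^{-m\epsilon/8}\le e^{-s}/2$, because $s\le m\epsilon/32$ and $m\epsilon\ge8$. Hence $\Phi_t\le e^{-2s}+\frac12e^{-s}(1-e^{-2s})\le e^{-s}$.

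At least $k$ sources fall in the last case, so (B.1) gives $ks\le\Lambda+1$. Since $s\ge m\epsilon^{2-\beta}/(512\kappa)$, this proves (B.2). ∎

**Proof of Corollary 4.2.** Among the $k$ sources with the smallest exponents, one has excess risk at most $\mathcal E_{[k]}\le1$. By (2),
$$\mathcal E_{\mathcal D}(\hat w)\le C_\rho\min_k\mathcal E_{[k]}^{1/\rho_{(k)}}.\tag{B.4}$$
Apply Theorem 4.1 with $\delta=1/(Nn)$, and use $1/n\le R^{1/(2-\beta)}\psi_{\rm or}(k)$ and $\rho_{(k)}\ge1$. The failure event contributes at most $1/(Nn)\le\psi_{\rm or}[\rho]$. ∎

## C. Missing proofs from Section 5

### C.1 Properties of the visible information

The function $f(p,q)=p^2/(p+q)$ is convex and positively homogeneous on $\mathbb R_+^2$, and hence subadditive. Draw $(p,q)\sim\nu/|\nu|$. Given this type, draw $n$ bits from $\mathrm{Ber}(p)$ and $n$ bits from $\mathrm{Ber}(q)$, independently. Let $(\bar p,\bar q)$ be the posterior mean of the type given the bits. The two bit counts are sufficient, so
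$$\mathcal I(\nu)=n|\nu|\,\mathbb Ef(\bar p,\bar q).\tag{C.1}$$

**Lemma C.1.**

*(i) $\mathcal I$ is positively homogeneous and subadditive. If $c\nu\le\nu'\le c'\nu$ with $c>0$, then $\mathcal I(\nu')\le(c'^2/c)\,\mathcal I(\nu)$.*

*(ii) Let $\nu'$ be the image of $\nu$ under a map $(p,q)\mapsto(\theta p+p_0,\theta'q+q_0)$ of $[0,1]^2$ into itself, where $0<\theta'\le\theta$. Then $\mathcal I(\nu')\le(\theta^2/\theta')\,\mathcal I(\nu)+n|\nu|f(p_0,q_0)$.*

*(iii) If $\nu$ is supported on $\Omega$, $|\nu|\le N$ and $\mathcal I(\nu)\le d$, then $\int p\,d\nu\le2N\psi_{\rm or}(N)$.*

*(iv) $\psi$ is nonincreasing, and $\psi_{\rm or}(k)\le\psi(k)\le2(N/k)\psi_{\rm or}(N)$.*

*Proof.* Part (i) holds term by term in Definition 5.1.

For (ii), a $\mathrm{Ber}(p)$ bit can be turned into a $\mathrm{Ber}(\theta p+p_0)$ bit without knowing $p$, and likewise for $q$. By (C.1) and conditional Jensen,
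$$\mathcal I(\nu')\le n|\nu|\,\mathbb Ef(\theta\bar p+p_0,\theta'\bar q+q_0).$$
Now use subadditivity and $f(\theta p,\theta'q)\le(\theta^2/\theta')f(p,q)$.

For (iii), let $S=\int p\,d\nu\le N$. Hölder's inequality gives $\int(p+q)\,d\nu\le2N^{1-\beta}S^\beta$. By subadditivity of $f$,
$$d\ge\mathcal I(\nu)\ge nf\Big(\int p\,d\nu,\int q\,d\nu\Big)\ge\frac{nS^{2-\beta}}{2N^{1-\beta}}.$$

In (iv), monotonicity is clear and the upper bound follows from (iii). For the lower bound, put mass $k$ at $(a,a^\beta)$ with $a=\psi_{\rm or}(k)$. Then $\mathcal I\le nka^{2-\beta}\le d$. ∎

The next lemma lets us ignore logarithmic factors in each constraint of Definition 5.1.

**Lemma C.2.** *Let $L\ge1$. Suppose that $q\le Lp^\beta$ on the support of $\nu$, and that $|\nu|\le LN$, $\nu(p\ge a)\ge k/L$ and $\mathcal I(\nu)\le Ld$. Then $\psi(k)\ge a/(8L^5)$.*

*Proof.* Replace $q$ by $q/L$. By Lemma C.1(ii), we may then assume that $\nu$ is supported on $\Omega$ and $\mathcal I(\nu)\le L^2d$.

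If $k>N/2$, apply Lemma C.1(iii) to $\nu/L^2$. This gives $a\le4L^3\psi_{\rm or}(N)\le4L^3\psi(k)$.

If $k\le N/2$, choose $\nu^+\le\nu$ of mass $k/L$ supported on $\{p\ge a\}$. The measure $\nu/(2L)+L\nu^+$ has mass at most $N$ and gives mass at least $k$ to $\{p\ge a\}$. It lies between $\nu/(2L)$ and $2L\nu$, so its information is at most $8L^5d$. Divide both coordinates by $8L^5$. This preserves $\Omega$ and, by Lemma C.1(ii), reduces the information to at most $d$. ∎

**Lemma C.3.** *Let $\mu$ be a measure on $\{0<x\le y\le1\}$, with moments $\mu_{j,l}=\int x^jy^l\,d\mu$. Let $\nu_1$ be its image under $(x,y)\mapsto(\frac x{2n},\frac y{2n})$. For $q_0\in(0,1]$, let $\nu_2$ be its image under $(x,y)\mapsto(\frac x{2n},q_0)$. Then*
$$\mathcal I(\nu_1)\le2\sum_{j,l\ge0}\frac{2^{-j-l}}{j!\,l!}\,\frac{\mu_{j+1,l}^2}{\mu_{j,l+1}},\qquad\mathcal I(\nu_2)\le\frac1{2nq_0}\sum_{j\ge0}\frac{2^{-j}}{j!}\,\frac{\mu_{j+1,0}^2}{\mu_{j,0}}.$$

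*Proof.* Let $c_j=\binom nj(2n)^{-j}\le2^{-j}/j!$. Since $(1-\frac1{2n})^n\ge\frac12$, we have $\frac12c_jx^j\le\mathrm{bin}_j(\frac x{2n})\le c_jx^j$. Substitute these bounds in Definition 5.1, and bound $p+q$ below by $q$. For $\nu_2$, also use $\sum_l\mathrm{bin}_l(q_0)=1$. ∎

### C.2 The lower bound

**Proof of Lemma 5.4.** Call an example *far* if $|Y|=2$. A dataset is determined by $U=(X_s,|Y_s|)_{s\le n}$ and the signs $\varsigma_s=\mathrm{sign}(Y_s)$, where $\varsigma_s=0$ unless example $s$ is far. The law of $U$ does not depend on $\sigma$. Define $\mathbb P^0_\pi$ by keeping this law and giving the far examples independent fair signs. Writing $\mathrm{Ent}$ for Shannon entropy under $\mathbb P^\sigma_\pi$,
$$\mathrm{KL}(\mathbb P^\sigma_\pi\|\mathbb P^0_\pi)=\sum_{s=1}^n\Big[\Pr(s\text{ is far})\log2-\mathrm{Ent}(\varsigma_s\mid U,\varsigma_1,\dots,\varsigma_{s-1})\Big].$$

Each example can be generated from a $\mathrm{Ber}(p)$ bit, a $\mathrm{Ber}(q)$ bit, and auxiliary randomness independent of the type. To do so, choose one of the four lines of the construction with probabilities $\frac12,\frac18,\frac14,\frac18$, and output $(0,0)$ if the bit relevant to that line is zero.

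In the $s$-th summand, condition in addition on the bits and auxiliary variables of all other examples. This can only decrease the entropy. Let $(\tilde p,\tilde q)$ be the posterior mean of the type given those variables. Since $P^\sigma_{p,q}$ is affine in $(p,q)$, example $s$ has conditional law $P^\sigma_{\tilde p,\tilde q}$. It is far with probability $(\tilde p+2\tilde q)/8$. Given that it is far and $X_s=e_i$, its sign equals $\sigma_i$ with probability $(1+\eta)/2$, where $\eta=\tilde p/(\tilde p+2\tilde q)$.

The entropy of such a sign is at least $\log2-\eta^2$, since $\mathrm{KL}\le\chi^2$. The summand is therefore at most
$$\mathbb E\frac{\tilde p^2}{8(\tilde p+2\tilde q)}\le\frac18\mathbb Ef(\tilde p,\tilde q)\le\frac18\mathbb Ef(\bar p,\bar q),$$
where the last step is conditional Jensen. Sum over $s$ and use (C.1). ∎

**Lemma C.4.** *Draw types $(p_t,q_t)\sim\pi_t$ independently, where the $\pi_t$ are supported on $\Omega$ and $\sum_t\mathcal I(\pi_t)\le d$. Let $h:[N]\to(0,1]$ and $\theta\in(0,1]$. Suppose that, with probability at least $7/8$, $p_{[k]}\ge\theta h(k)$ for all $k$. Then in Huber regression $\mathcal R_{\rm ad}(\rho)\ge\theta h[\rho]/512$ for every $\rho$. If the types are deterministic, the same bound holds for $\mathcal R_{\rm or}(\rho)$.*

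*Proof.* Up to a constant, the risk under $P^\sigma_{p,q}$ is $\frac1d\sum_i(\frac p4w_i^2-\frac p8\sigma_iw_i)$. So (1) holds with $w^*=\sigma/4$, and the excess risk is $pF(w)$, where
$$F(w)=\frac{\|w-\sigma/4\|_2^2}{4d}\le1.$$
The loss of $(e_i,0)$ is $\frac12$-Lipschitz in $w_i$, and that of a far example is $1$-Lipschitz. Hence
$$\mathbb E\Delta_{w,w^*}^2\le\Big(\frac p8+\frac p8+\frac q4\Big)4F\le2p^\beta F\le2(pF)^\beta,$$
which is (3).

Draw $\sigma$ uniformly and independently of the types. Set $P_t=P^\sigma_{p_t,q_t}$ and $\mathcal D=P^\sigma_{a,0}$, with $a=\theta h[\rho]$. On the event in the hypothesis, for every finite $\rho_{(k)}$,
$$(aF)^{\rho_{(k)}}\le\theta h(k)F\le p_{[k]}F.$$
On that event, the problem therefore lies in $\overline{\mathcal M}(\rho)$. With deterministic types, we can order the sources so that it lies in $\mathcal M(\rho)$.

By Lemmas 5.4 and D.2, the expected fraction of coordinates in which $\hat w$ has the wrong sign is at least $1/4$. Moreover, $F(\hat w)$ is at least $1/64$ times this fraction. Discarding an event of probability at most $1/8$ leaves a risk of at least $a/512$. ∎

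**Proof of Theorem 5.2.** For each power of two $k\le N/128$, choose $\nu_k$ feasible in Definition 5.1 with $a=\psi(k)/2$. Choose $\nu_k^+\le\nu_k$ of mass $k$ supported on $\{p\ge\psi(k)/2\}$. There are at most $J$ such $k$, so
$$\nu=\sum_k\Big(\frac{\nu_k}{2J}+32\,\nu_k^+\Big)$$
has mass at most $N$. Add an atom at the origin to make the mass exactly $N$. By Lemma C.1(i), $\mathcal I(\nu)\le2\cdot33^2J^2d$.

Let $\epsilon_0=\psi_{\rm or}(N)$ and $\theta=1/(2200J^2)$. Let $\nu'$ be the image of $\nu$ under $(p,q)\mapsto\theta(p+\epsilon_0,q+\epsilon_0^\beta)$. It is supported on $\Omega$, because $\Omega$ is convex and contains the origin. By Lemma C.1(ii),
$$\mathcal I(\nu')\le\theta\big(2178J^2d+nN\epsilon_0^{2-\beta}\big)\le d.$$

Draw the $N$ types independently from $\nu'/N$. For each power of two $k\le N/128$, the number of sources with $p_t\ge\theta\psi(k)/2$ is binomial with mean at least $32k$. By Lemma D.1, it is below $2k$ with probability at most $e^{-4k}$. These probabilities sum to less than $1/8$.

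Outside these events, monotonicity of $\psi$ gives $p_{[k]}\ge\theta\psi(k)/2$ for every integer $k\le N/128$. For $k>N/128$, Lemma C.1(iv) gives $p_{[k]}\ge\theta\epsilon_0\ge\theta\psi(k)/256$. Lemma C.4 completes the proof. ∎

### C.3 The upper bound

We return to the notation of Appendix B, with $\delta=1/(Nn)$, so that $\Lambda\lesssim d$. Let $Q_0=16\log(eN)$.

**Lemma C.5.** *Let $n\ge3J$, let $w$ satisfy (B.1), and let $k\ge N^*$. There are $Q\ge Q_0$ and a measure $\mu$ on $\{0<x\le y\le1\}$, of mass at most $N$, with the following properties.*

*(a) $\mu_{j+1,l}^2\lesssim dQ\,\mu_{j,l+1}$ whenever $j+l\le J$.*

*(b) $\mu(x\ge x_*)\gtrsim k$ for some $x_*\gtrsim np_{[k]}$.*

*(c) On the support of $\mu$, $y\lesssim n^{1-\beta}x^\beta$. If $Q>Q_0$, then also $Q\lesssim n^{1-\beta}x^\beta$ on the support, and $Q\le2n$.*

*Proof.* **Step 1: fixing the noise level.** By (B.2) and $k\ge N^*$, we have $p_{[\lceil k/2\rceil]}\lesssim1/n$. So at least $k/2$ sources satisfy $p_{[k]}\le p_t\lesssim1/n$, and these have $mq_t\lesssim n^{1-\beta}$. Assign to each the least $Q\in\{Q_0,2Q_0,4Q_0,\dots\}$ with $mq_t\le Q$. Some value $Q\lesssim n^{1-\beta}$ is shared by a set $G$ of $|G|\gtrsim k$ sources. If $Q>Q_0$, then $Q\le2n$.

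Let $I=[0,4Q]$ if $Q=Q_0$, and $I=[Q/4,4Q]$ otherwise. Let $\tau_t$ be the probability that the number of active examples in the counting part of $Z_t$ lies in $I$. By Markov's inequality and Lemma D.1, $\tau_t\ge1/2$ for $t\in G$.

Let $T\supset G$ consist of the sources with $mq_t\le8Q$ and, if $Q>Q_0$, also $mq_t\ge Q/32$. For $t\notin T$, Lemma D.1 gives $\tau_t\le e^{-mq_t/8}$ if $mq_t>8Q$, and $\tau_t\le e^{-Q/4}$ otherwise. Every stake has $-\chi_t\le mq_t/32$. So for every rule $\mathsf B(I,j,l)$ and every $t\notin T$,
$$\Phi_t\le1+\tau_te^{mq_t/32}\le1+e^{-Q/8}\le1+1/N.\tag{C.2}$$

**Step 2: the measure.** Let $x_t=1-(1-p_t)^r$ and $y_t=1-(1-q_t)^r$, and define
$$\mu=\sum_{t\in T}\tau_t\,\delta_{(x_t,y_t)}.$$
We have $\frac12\min\{1,rp_t\}\le x_t\le rp_t$, and likewise for $y_t$ and $q_t$. Also $m/r\le2J\le Q_0$. Since $np_{[k]}\lesssim1$, property (b) holds with $x_*=\frac12\min\{1,rp_{[k]}\}$.

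Next, $mq_t\lesssim n^{1-\beta}x_t^\beta$ for all $t\in T$. If $rp_t\le1$, this follows from $p_t\le2x_t/r$ and Lemma B.1. Otherwise, $x_t\ge\frac12$ and $mq_t\le8Q\lesssim n^{1-\beta}$. Property (c) follows, because $y_t\le mq_t$, and $Q\le32mq_t$ when $Q>Q_0$.

**Step 3: the moment inequalities.** For $t\in T$, we have $mp_t\ge x_t$. We also have $mq_t\le16Qy_t$, as one checks separately for $rq_t\le1$ and $rq_t>1$. The rule $\mathsf B(I,j,l)$ has $\omega_t=\tau_tx_t^jy_t^l$. For $a,b\in[0,1]$,
$$e^{-a+b}-1\le(e^{-a}-1)+(e^b-1)\le-a/2+2b.$$
For a stake $\lambda\le1/(256Q)$ and $t\in T$, this gives $\log\Phi_t\le\omega_t(-\lambda x_t/2+64\lambda^2Qy_t)$. By (B.1) and (C.2),
$$\tfrac12\lambda\,\mu_{j+1,l}-64\lambda^2Q\,\mu_{j,l+1}\le\Lambda+1.$$

Let $\lambda_0=\mu_{j+1,l}/(256Q\mu_{j,l+1})$, which is at most $1/(256Q)$ because $x\le y$. If $\lambda_0\ge1/(Nn)$, a stake in $(\lambda_0/2,\lambda_0]$ yields $\lambda_0\mu_{j+1,l}\le8(\Lambda+1)$. Otherwise, the same inequality follows from $\mu_{j+1,l}\le N$. This is (a). ∎

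**Proof of Theorem 5.3.** Let $w$ satisfy (B.1). We show that $p_{[k]}\lesssim\psi(k)$ for all $k$. The theorem then follows from Lemma B.1 and (B.4), since the failure probability is $1/(Nn)\le\psi[\rho]$.

For $k\le N^*$, (B.2) gives $p_{[k]}\lesssim\psi_{\rm or}(k)\le\psi(k)$.

For $k>N^*$, take $\mu$ from Lemma C.5. When $j+l>J$,
$$\mu_{j+1,l}^2/\mu_{j,l+1}\le\mu_{j+1,l}\le N\le2^{j+l}.$$
Together with (a) and $\mu_{j,1}\le\mu_{j,0}$, this shows that both series in Lemma C.3 are $\lesssim dQ$.

If $Q=Q_0$, let $\nu=\nu_1$. Otherwise, let $\nu=\nu_2$ with $q_0=Q/(2n)$. In both cases $\mathcal I(\nu)\lesssim d$. By (c), $q\lesssim p^\beta$ on the support of $\nu$. By (b), $\nu(p\ge x_*/(2n))\gtrsim k$. Lemma C.2 now gives $\psi(k)\gtrsim x_*/n\gtrsim p_{[k]}$. ∎

### C.4 Explicit rates and the threshold

**Proof of Theorem 5.5.** Since $\psi[\rho^k]=\psi(k)$, Theorem 5.2 shows that any risk bound for Algorithm 1 on $\overline{\mathcal M}(\rho^k)$, in Huber regression, also bounds $\psi(k)$ up to logarithms. For $k\le N^*$, Theorem 4.1 thus gives $\psi(k)\lesssim\psi_{\rm or}(k)$. Lemma C.1(iv) gives the reverse inequality.

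Now let $k\ge N^*$. Put $\zeta_0=R^{-1/(2-\beta)}\ge1/N$. For $\zeta\in[\zeta_0,1]$, define
$$D=N^*\zeta^\beta,\qquad M_j=D\,\zeta^{-2^{1-j}}\quad(j\ge0).$$
Using $N^{1/N}\le2$, we have
$$M_0\le N,\qquad M_{j+1}^2=DM_j,\qquad D\le M_j\le2D\ \text{ for }j>J.\tag{C.3}$$
Also, $\max_\zeta\zeta^{\beta-\varphi(s)}=R^{(\varphi(s)-\beta)_+/(2-\beta)}$.

*Lower bound on $\psi$.* Let $a=n\Psi(k)\in(0,1]$. By definition, $ka^s\le N^*\max_\zeta\zeta^{\beta-\varphi(s)}$ for every $s\ge1$. The function $(\beta-\varphi(s))\log\zeta-s\log a$ is affine in $\log\zeta$ and convex in $s$. By Lemma D.3, a single $\zeta$ works for all $s$. For this $\zeta$,
$$ka^j\le M_j\qquad\text{for all }j\ge1.$$
If $a<\zeta$, the case $j=1$ gives $ka^{2-\beta}\le N^*$, so $\Psi(k)\le\psi_{\rm or}(k)\le\psi(k)$. Otherwise, set $y\equiv1$ and let $x$ have the measure
$$\mu=k\,\delta_a+\sum_{i=0}^JD\,\zeta^{-(i+2)2^{-i}}\,\delta_{\zeta^{2^{-i}}}.$$

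Atom $i$ contributes $D\zeta^{-(i+2-j)2^{-i}}$ to the $j$-th moment. Since $t\le2^{t-1}$ for every integer $t$, this is at most $M_j$, with equality when $i=j$. Hence
$$|\mu|\le(J+2)N,\qquad\mu_{j,0}\le(J+2)M_j\ \ (j\ge1),\qquad\mu_{j,0}\ge M_j\ \ (j\le J).$$
By (C.3), $\mu_{j+1,0}^2/\mu_{j,0}\le(J+2)^2D$ for $j\le J$. For $j>J$, the same ratio is at most $\mu_{j+1,0}\le2(J+2)D$.

Apply Lemma C.3 with $q_0=(\zeta/(2n))^\beta$. All atoms are at least $\zeta$, so $\nu_2$ is supported on $\Omega$. Since $2nq_0\ge D/d$, we get $\mathcal I(\nu_2)\lesssim d$. Lemma C.2 gives $\psi(k)\gtrsim a/n=\Psi(k)$.

*Upper bound on $\psi$ under (5.1).* The second condition in (5.1) says that $n^{1-\beta}\zeta_0^\beta\ge1$. Take $w$, $Q$ and $\mu$ as in Lemma C.5. Let $\zeta$ be the larger of $\zeta_0$ and the least $x$ in the support of $\mu$. Then $Q\lesssim n^{1-\beta}\zeta^\beta$, by (5.1) if $Q=Q_0$ and by (c) otherwise. So (a) gives
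$$\mu_{j+1,0}^2\le LD\,\mu_{j,0}\qquad(j\le J)$$
for some $1\le L\lesssim1$.

We claim that $\mu_{0,0}\le LM_0$. If $\zeta=\zeta_0$, this holds because $M_0=N$. Otherwise, it follows from $(\zeta\mu_{0,0})^2\le\mu_{1,0}^2\le LD\mu_{0,0}$. By induction and (C.3), $\mu_{j,0}\le LM_j$ for $j\le J+1$. The moments are nonincreasing, so $\mu_{j,0}\le2LM_j$ for all $j$.

By (b), $kx_*^j\lesssim N^*\zeta^{\beta-\varphi(j)}$, uniformly over integers $j\ge1$. Interpolating the logarithms extends this to all real $s\ge1$. Therefore $p_{[k]}\lesssim x_*/n\lesssim\Psi(k)$. Since $\Psi(k)\ge1/(Nn)$, Algorithm 1 has risk $\lesssim\Psi(k)$ on $\overline{\mathcal M}(\rho^k)$. Hence $\psi(k)\lesssim\Psi(k)$. ∎

**Proof of Proposition 5.6.** For the upper bound, let $k$ attain the minimum in $\psi_{\rm or}[\rho]$. Run Algorithm 1 with a single rule, which always selects the set $S$ of the $k$ sources with the smallest exponents. Lemma B.2 applies unchanged and gives $\sum_{t\in S}\chi_t\le\Lambda$.

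Let $\epsilon=\min_{t\in S}p_t$, and choose the stake as in the proof of Theorem 4.1. Either $\lambda_0<1/(Nn)$, or (B.3) gives $\chi_t\ge\lambda m\epsilon/2$ on $S$. In both cases $kn\epsilon^{2-\beta}\lesssim d$. Lemma B.1 and (2) give the claim.

For the lower bound, use the deterministic types $\theta(\psi_{\rm or}(k),\psi_{\rm or}(k)^\beta)$, $k\in[N]$, with $\theta=1/\log(eN)$. Their information sums to at most $\theta\sum_kd/k\le d$, so Lemma C.4 applies. ∎

**Proof of Theorem 5.7.** The general upper bound follows from Corollary 4.2 and Proposition 5.6.

For the sharper upper bound, take $s=2-\beta$ in the definition of $\Psi$. Then $\varphi(s)-\beta=(1-\beta)/2$, so $\Psi(k)\le R^{c_\beta}\psi_{\rm or}(k)$. Under (5.1), Theorems 5.3 and 5.5 give $\mathrm{Price}\lesssim R^{c_\beta}$.

The lower bound is trivial if $R=1$. Otherwise, let $k=\lceil N\sqrt{\zeta_0}\rceil$. Since $N\sqrt{\zeta_0}=N^*\zeta_0^{\beta-3/2}\in[N^*,N]$,
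$$\tfrac12\zeta_0^{3/2-\beta}\le N^*/k\le\zeta_0^{3/2-\beta}.$$
Convexity gives $\varphi(s)\ge(3-s)/2$. Therefore, for every $s\ge1$,
$$\frac{N^*}kR^{(\varphi(s)-\beta)_+/(2-\beta)}\ge\tfrac12\zeta_0^{3/2-\varphi(s)}\ge\tfrac12\zeta_0^{s/2}.$$
Thus $n\Psi(k)\ge\frac12\sqrt{\zeta_0}$, whereas $n\psi_{\rm or}(k)\le\zeta_0^{(3/2-\beta)/(2-\beta)}$. The ratio of these two quantities is at least $\frac12R^{c_\beta}$. Apply Theorems 5.2 and 5.5 and Proposition 5.6 to $\rho^k$. ∎

## D. Technical lemmas

**Lemma D.1 (Chernoff bounds).** *If $V$ is binomial with mean $v$, then $\Pr(V\le v/2)\le e^{-v/8}$. If $a>0$ and $a\ge8v$, then $\Pr(V\ge a)\le(ev/a)^a\le e^{-a}$.*

**Lemma D.2 (A form of the lemma of Assouad, 1983).** *Let $\sigma$ be uniform on $\{\pm1\}^d$, and let $Z\sim\mathbb P^\sigma$. Suppose that some law $\mathbb P^0$ satisfies $\mathrm{KL}(\mathbb P^\sigma\|\mathbb P^0)\le d/8$ for all $\sigma$. Then every estimator of $\sigma$ is wrong on at least $d/4$ coordinates in expectation.*

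*Proof.* The coordinates of $\sigma$ are independent, so the mutual informations satisfy $\sum_i\mathrm{MI}(\sigma_i;Z)\le\mathrm{MI}(\sigma;Z)\le d/8$. By Pinsker's inequality, the error probability in coordinate $i$ is at least $\frac12-\sqrt{\mathrm{MI}(\sigma_i;Z)/2}$. Average over $i$ and use concavity of the square root. ∎

**Lemma D.3 (Special case of Sion, 1958).** *Let $U$ be a compact interval and $V$ an interval. If $h:U\times V\to\mathbb R$ is continuous, concave in its first argument and convex in its second, then $\max_{u\in U}\inf_{v\in V}h(u,v)=\inf_{v\in V}\max_{u\in U}h(u,v)$.*
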